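# Cooperative inference and random diagonals: sharp bounds from cross ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative Inference depends on a model only through its cross ratios, and these define a distribution on one-to-one codes, the diagonals of the matrix. We prove that Cooperative Inference approximates this distribution for every $n\times n$ model, with an error governed by the Cooperative Index CI. The index equals the expected overlap of two random diagonals, up to an absolute constant factor. The Sinkhorn limit is within relative entropy $O(n\,\mathrm{CI})$ of the exact marginals. The Beichl–Sullivan sampler, which repeats Cooperative Inference after every assignment, is within $O(n\,\mathrm{CI})$ of the exact joint law. Both rates are optimal. In particular, this sampler approximately counts the perfect matchings of any dense regular bipartite graph with a number of samples independent of $n$.

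## 1 Introduction

Models of teaching and of pragmatic language describe two agents who reason recursively about each other (Frank and Goodman, 2012; Shafto et al., 2014). Yang et al. (2018) identified this recursion with Sinkhorn iteration and measured its success by the Cooperative Index. Wang, Paranamana and Shafto (2019) showed that the outcome is determined by the cross ratios between the diagonals of the model.

Their paper leaves two questions. First, how do the cross ratios control the effectiveness of communication? They proved $\mathrm{CI}\ge 1/d$ for a model with $d$ positive diagonals, and posed bounds based on cross ratios as a harder open problem. Second, they interpreted Cooperative Inference as importance sampling of diagonals, following Beichl and Sullivan (1999), without an error bound. This question also matters in machine learning, where Sinkhorn iteration replaces exact inference over permutations (Mena et al., 2020).

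We make three contributions, none of which assumes positivity, bounded entries or a spectral gap. (a) Section 3 proves an entropy inequality for all distributions on diagonals. (b) Section 4 determines the Cooperative Index from the cross ratios up to an absolute factor, and finds the optimal bound on the distance between the Sinkhorn limit and the exact marginals. (c) Section 5 proves the optimal bound for the Beichl–Sullivan sampler. Section 6 discusses related results and Section 7 concludes.

## 2 Overview and Background

Throughout, $M$ is a non-negative $n\times n$ matrix whose rows are data and whose columns are concepts. A **diagonal** $\sigma$ is a set of $n$ cells $e=(i,j)$, one in each row and column. Its weight is $M(\sigma)=\prod_{e\in\sigma}M_e$, and it is **positive** if $M(\sigma)>0$. We assume that a positive diagonal exists. The **cross ratio** of two positive diagonals is $\mathrm{CR}(\tau,\sigma)=M(\tau)/M(\sigma)$. The letter $c$ denotes positive absolute constants that may change from line to line.

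Sinkhorn (SK) iteration alternately normalizes rows and columns. It converges to a doubly stochastic matrix $A=\Phi(M)$ (Sinkhorn and Knopp, 1967). Wang et al. (2019) showed that $\Phi(M)$ is the only doubly stochastic matrix with the same positive diagonals and cross ratios as $M$.

**Definition 1.** For a doubly stochastic $W$, let $K(W)=\sum_e w_e^2\in[1,n]$. The **Cooperative Index** is $\mathrm{CI}(M)=K(A)/n$.

**Definition 2.** The **random diagonal** of $M$ has law
$$\mu(\sigma)=\frac{M(\sigma)}{\operatorname{per}M}=\frac{A(\sigma)}{\operatorname{per}A}=\frac1{\sum_\tau \mathrm{CR}(\tau,\sigma)}$$
on positive diagonals. For any law $\pi$ on diagonals, $P^\pi$ is the doubly stochastic matrix of marginals $p_e^\pi=\pi(e\in\sigma)$. We write $P=P^\mu$. The **overlap** is
$$\mathrm{Ov}(M)=\tfrac1n\,\mathbb E|\sigma\cap\sigma'|=K(P)/n,$$
where $\sigma,\sigma'$ are independent with law $\mu$. It is an explicit function of the cross ratios.

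**Definition 3.** The **Beichl–Sullivan sampler** visits the rows in a uniformly random order $\omega$. If $M'$ is the submatrix of unused rows and columns, it assigns the current row $i$ to column $j$ with probability $\Phi(M')_{ij}$. Let $q_M(\cdot\mid\omega)$ be the law of its output, and put $\mathrm{KL}(\pi\|q_M)=\mathbb E_\omega \mathrm{KL}(\pi\|q_M(\cdot\mid\omega))$.

The sampler always completes a positive diagonal. Also $q_M=q_A$, because the submatrices it meets in $M$ and in $A$ have the same cross ratios.

**Example 4.** Let $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Then $A=M/3$ and $\mathrm{CI}(M)=5/9$. The main diagonal has probability $4/5$ under $\mu$ and $2/3$ under the sampler, and $\mathrm{Ov}(M)=17/25$.

Write $W\prec A$ if $W$ vanishes wherever $A$ does. For doubly stochastic $W\prec A$, let
$$D(W\|A)=\sum_e w_e\log\frac{w_e}{a_e}=\sum_e a_e\varphi(w_e/a_e),\qquad \varphi(x)=x\log x-x+1 .$$
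With $D=D(W\|A)$ and $\log\lambda>1$, we have
$$\sum_e(\sqrt{w_e}-\sqrt{a_e})^2\le D,\qquad \sum_e(a_e-2w_e)_+\le3D,\tag{1}$$
$$K(W)\le\lambda^2K(A)+\frac{D}{\log\lambda-1},\qquad \sum_e(w_e-a_e)^2\le2D.\tag{2}$$
The first three follow from $\varphi(x)\ge(\sqrt x-1)^2$, from $\varphi(x)\ge(1-2x)/3$, and from $\varphi(x)\ge x(\log\lambda-1)$ for $x>\lambda$. The last is Pinsker's inequality in each row.

## 3 An entropy inequality for diagonals

The quantity $n+\log\operatorname{per}A$ can be much larger than $K(A)$. For the uniform matrix it is about $\frac12\log n$, while $K(A)=1$. We therefore estimate the permanent from below and the sampler's weights from above by the same determinant, which then cancels. The next three statements are proved in the Supplemental Material.

Let $W$ be doubly stochastic and let $V$ be the disjoint union of its rows and columns. For $t\in(0,1]$ and $e=(i,j)$, put
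$$\varepsilon_e=\frac{w_e}{w_e+t},\qquad b_e=t\varepsilon_e=w_e-w_e\varepsilon_e,\qquad \chi_e=\delta_j-\delta_i\in\mathbb R^V .$$
Let $B=B_t$ be the symmetric $V\times V$ matrix with entry $b_e$ between row $i$ and column $j$, and zeros elsewhere. Its row sums are less than $1$, so $Q=Q_t=I-B_t$ is positive definite. Define
$$\Delta(W)=-\tfrac12\log\det Q_1,\qquad y_e=Q^{-1/2}B\chi_e,\qquad Y_t(\sigma)=\sum_{e\in\sigma}y_ey_e^{\mathsf T}.$$

**Proposition 5.** *For every doubly stochastic $W\prec A$,*
$$-n+\Delta(W)\le\log\operatorname{per}A+\tfrac12D(W\|A)+cK(W).$$

**Proposition 6.** *Let $\pi$ be a law on the positive diagonals of $W$, with entropy $H(\pi)$. Then*
$$\begin{aligned}H(\pi)+\sum_ep_e^\pi\log w_e+\mathrm{KL}(\pi\|q_W)\le{}&-n+\Delta(W)+cK(W)+cD(P^\pi\|W)\\&+\int_0^1\mathbb E_\pi\operatorname{tr}(Y_t-9I)_+\,\frac{dt}{2t}.\end{aligned}$$

The integral depends on correlations between cells. We control it by the very quantity that we want to bound,
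$$S=\sup_\pi\Big[\tfrac14D(P^\pi\|A)-\mathrm{KL}(\pi\|\mu)\Big]\in[0,\infty),$$
where $\pi$ ranges over laws on the positive diagonals of $A$.

**Lemma 7.** *In Proposition 6, $\mathbb E_\pi\operatorname{tr}Y_t\le cK(W)+cD(P^\pi\|W)$. If $W\prec A$ and $t\le2^{-18}$, then*
$$\mathbb E_\pi\operatorname{tr}(Y_t-9I)_+\le c\sqrt t\,\big(S+\mathrm{KL}(\pi\|\mu)+D(W\|A)+K(W)\big).$$

Together they give the inequality behind our main results.

**Theorem 8.** *For every $M$ and every law $\pi$ on its positive diagonals,*
$$D(P^\pi\|\Phi(M))\le4\,\mathrm{KL}(\pi\|\mu)+c\,n\,\mathrm{CI}(M).$$

*Proof.* Fix $\delta\in(0,1/10]$. Split the integral in Proposition 6 at a small $t_0$ depending only on $\delta$. Use the second bound of Lemma 7 below $t_0$ and the first above it. Then apply Proposition 5 and the identity $\mathrm{KL}(\pi\|\mu)=\log\operatorname{per}A-H(\pi)-\sum p_e^\pi\log a_e$. Whenever $P^\pi\prec W\prec A$, we obtain
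$$\begin{aligned}\sum_ep_e^\pi\log\frac{w_e}{a_e}+\mathrm{KL}(\pi\|q_W)\le{}&(1+\delta)\mathrm{KL}(\pi\|\mu)+(\tfrac12+\delta)D(W\|A)\\&+\delta S+c_\delta\big(K(W)+D(P^\pi\|W)\big),\end{aligned}\tag{3}$$
where $c_\delta$ depends only on $\delta$. Take $W=P^\pi$ and write $D=D(P^\pi\|A)$. Then
$$(\tfrac12-\delta)D\le(1+\delta)\mathrm{KL}(\pi\|\mu)+\delta S+c_\delta K(P^\pi).\tag{4}$$
Let $\delta=1/10$. By (2) with a large constant $\lambda$, we have $c_\delta K(P^\pi)\le cK(A)+D/10$. Substituting and dividing by $6/5$ gives
$$D/4\le\mathrm{KL}(\pi\|\mu)+S/12+cK(A).$$
This holds for all $\pi$, so $S\le S/12+cK(A)$. As $S$ is finite, $S\le cK(A)$. $\square$

## 4 Cross Ratio Bounds for CI

**Theorem 9.** *For every $M$,*
$$c^{-1}\,\mathrm{Ov}(M)\le\mathrm{CI}(M)\le c\,\mathrm{Ov}(M).$$
*Moreover,*
$$\frac1nD(P\|A)\le c\,\mathrm{CI}(M),\qquad \frac1n\sum_e|p_e-a_e|\le c\sqrt{\mathrm{CI}(M)}.$$

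*Proof.* Theorem 8 with $\pi=\mu$ gives $D:=D(P\|A)\le cK(A)$. Pinsker's inequality then gives the last bound. By (2),
$$K(P)\le2K(A)+4D,\qquad K(A)\le2K(P)+4D.$$
The first of these gives $K(P)\le cK(A)$. The second, with (4) and $S\le cK(A)$, gives
$$(\tfrac12-\delta)D\le c\delta\,(2K(P)+4D)+c_\delta K(P).$$
For a small enough absolute $\delta$, this yields $D\le cK(P)$. Hence $K(A)\le cK(P)$. $\square$

Thus a cooperative pair succeeds about as often as two agents who each draw a code from $\mu$ and hope that the codes agree.

**Remark 10.** The van der Waerden bound $\operatorname{per}A\ge e^{-n}$ gives $-\sum p_e\log p_e\le H(\mu)+n$. By Jensen's inequality, $\mathrm{Ov}(M)\ge e^{-1-H(\mu)/n}$. So a model with $d$ positive diagonals has $\mathrm{CI}(M)\ge c\,e^{-H(\mu)/n}\ge c\,d^{-1/n}$, compared with the earlier bound $1/d$.

The following example shows that both approximation rates in Theorem 9 are attained.

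**Example 11.** Let $3\mid k$ and $m=k^2$. Take row blocks $R_1,\dots,R_k$ of size $2m$. Take column blocks $C_0,\dots,C_k$ of size $2m$, except that $|C_0|=m+k/3$ and $|C_k|=m+2k/3$. Each row of $R_\ell$ spreads mass $1/2$ evenly over each of $C_{\ell-1}$ and $C_\ell$.

Add $k$ pairs of rows, each pair with one private column. The first row of a pair puts $2/3$ on that column and spreads $1/3$ over $C_0$. The second puts $1/3$ on it and spreads $2/3$ over $C_k$. The result is doubly stochastic, with $n\asymp k^3$ and $\mathrm{CI}\asymp k^{-2}$.

If a positive diagonal sends $s$ of the added rows to $C_0$, then each $R_\ell$ sends $m+k/3-s$ rows to $C_{\ell-1}$. The probability of $s$ is therefore proportional to
$$\binom ks4^{-s}\left[\binom{2m}{m+k/3-s}\Big/\binom{2m}{m}\right]^k=\binom ks4^{-s}e^{-(s-k/3)^2/k+O(1)}.$$
So $s/k$ concentrates at the minimizer of $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(1/5))+(x-1/3)^2$, which is less than $1/3$. On each block $R_\ell\times C_{\ell-1}$, the mass of $P$ exceeds that of $A$ by order $k$. Hence $\frac1n\sum|p_e-a_e|\ge c/k\asymp\sqrt{\mathrm{CI}}$ for large $k$. Pinsker's inequality gives $D(P\|A)\ge cn\,\mathrm{CI}$.

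## 5 Importance sampling of diagonals

Theorem 9 concerns single cells. If Cooperative Inference is repeated after each assignment, the same error bound holds for the whole diagonal.

**Theorem 12.** *For every $M$,* $\ \mathrm{KL}(\mu\|q_M)\le c\,n\,\mathrm{CI}(M)$.

*Proof.* Take $\pi=\mu$, $W=A$ and $\delta=1/10$ in (3). Both $S$ and $D(P\|A)$ are at most $cK(A)$. $\square$

This order is optimal. A block diagonal matrix with $k\ge1$ copies of Example 4 and one uniform block of any size has $n\,\mathrm{CI}=1+10k/9$, and $\mathrm{KL}(\mu\|q_M)=k\,\mathrm{KL}(\mathrm{Ber}(4/5)\|\mathrm{Ber}(2/3))$.

**Corollary 13.** *Let $\widehat Z$ be the average of $M(\sigma)/q_M(\sigma\mid\omega)$ over $N\ge2$ independent runs of the sampler. Then*
$$\mathbb E\left|\frac{\widehat Z}{\operatorname{per}M}-1\right|\le\frac{c\,n\,\mathrm{CI}(M)}{\log N}.$$

*Proof.* We truncate as in Chatterjee and Diaconis (2018). The ratio $r=\mu(\sigma)/q_M(\sigma\mid\omega)$ has mean $1$ under the sampler. Its part $r1_{r\le\sqrt N}$ has second moment at most $\sqrt N$, and so contributes at most $N^{-1/4}$. The rest contributes at most twice the probability that $r>\sqrt N$ when $\sigma\sim\mu$. Under that law, $\mathbb E(\log r)_+\le\mathrm{KL}(\mu\|q_M)+1$. Apply Markov's inequality and Theorem 12. $\square$

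For an $\alpha n$-regular bipartite graph, $n\,\mathrm{CI}=1/\alpha$. If all entries of $M$ lie in $[\alpha,1]$, then summing $a_{ij}a_{kl}\le\alpha^{-2}a_{il}a_{kj}$ over $k,l$ gives $n\,\mathrm{CI}\le\alpha^{-2}$. In both cases any fixed accuracy is reached with a number of samples independent of $n$.

## 6 Connections to other work

**Importance sampling.** Alimohammadi et al. (2021) analyzed a sampler that applies SK once, at the start. They proved that polynomially many samples suffice for bipartite graphs with all degrees above $(\frac12+\lambda)n$. Theorem 12 treats the sampler that rebalances, covers every matrix, and has no dependence on $n$ beyond $n\,\mathrm{CI}$. Other algorithms approximate the permanent by Markov chains (Jerrum et al., 2004) or deterministically (Dong and Jain, 2026; Yi, 2026).

**Marginals of random matchings.** Harchaoui et al. (2024) compare averages over random diagonals with entropic optimal transport when the matrix is sampled from a fixed kernel. Revealing rows in random order is the entropy method of Radhakrishnan (1997), developed by Cuckler and Kahn (2009) and Anari and Rezaei (2019). The classical estimates leave a logarithm: for $d$-regular graphs, the upper bound of Brégman (1973) and the lower bound of Schrijver (1998) differ by order $(n/d)\log d$ in the exponent. Theorem 9 gives $D(P\|A)\le cn/d$. Averaging over cells is necessary, since one edge of a $d$-regular graph can have probability close to $1$ (Abért et al., 2016).

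**Permanents.** A determinant like the one in $\Delta$ appears in McCullagh's (2014) approximation for matrices with small entries and a spectral gap. Our lower bound builds on the stable polynomial method of Gurvits (2008). Anari et al. (2020) grouped columns to bound the Sinkhorn approximation of the permanent, with a logarithmic loss per group.

## 7 Conclusion

The cross ratios of a model determine the order of its Cooperative Index through the overlap of two random codes. The index in turn bounds, at the optimal rate, the distance between Cooperative Inference and exact inference over codes. Our constants are large, so the results do not distinguish among models with index near $1$. Open questions include the best constants, rectangular models, finitely many SK steps, and polynomial dependence on the accuracy in Corollary 13.

## A Supplemental Material

We keep the notation of Section 3, write $K=K(W)$, and use $|\cdot|$ for the Euclidean norm of a vector. Let $L_w=\sum_ew_e\chi_e\chi_e^{\mathsf T}$, and define $L_b$ likewise. For $v\in V$ and $e=(i,j)$, put
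$$m_v=\sum_{e\ni v}w_e\varepsilon_e,\qquad x_v=Q^{-1/2}B\delta_v,\qquad u_e=|y_e|^2/t,\qquad z_e=\varepsilon_e+u_e+m_i+m_j.$$
Then $Q=L_b+\operatorname{diag}(m)$, $\ y_e=x_j-x_i$, and $\sum_{e\ni v}b_e^2\le tm_v\le t$.

**Lemma A.1.**

1. *$L_w\preceq2Q$, $\ \sum_ew_ey_ey_e^{\mathsf T}\preceq2I$, and $\sum_ew_e|y_e|^2\le4K$.*
2. *$|Q^{-1/2}h|\le\sqrt{2t}\,\|h\|_1+2|h|$ for all $h\in\mathbb R^V$. In particular, $|x_v|\le4\sqrt t$ and $u_e\le64$.*
3. *The numbers $\rho_e=\int_0^1z_e^{3/2}dt$ satisfy $w_e/2\le\rho_e\le c$ and $\sum_ew_e\rho_e\le cK$.*

*Proof.* (1) We have $L_w-L_b\preceq2\operatorname{diag}(m)$, so $L_w\preceq 2Q$. As $B$ and $Q$ commute, $\sum w_ey_ey_e^{\mathsf T}\preceq2B^2$. Finally, $\|B\|\le1$ and $\operatorname{tr}B^2\le2K$.

(2) Let $f^{\mathsf T}Qf\le1$ and put $g_v=(|f_v|-\sqrt{2t})_+$. The sum of $m_v$ over the support of $g$ is at most $1/(2t)$. So the restriction of $B$ to that support has squared Frobenius norm at most $1/2$. Passing from $f$ to $g$ increases neither absolute values nor absolute differences. Hence $1\ge g^{\mathsf T}Qg\ge(1-2^{-1/2})|g|^2$, and $|g|\le2$. It follows that $h^{\mathsf T}f\le\sqrt{2t}\|h\|_1+2|h|$. Take the supremum over $f$.

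(3) We have $z_e\le67$ and $\rho_e\ge\int_0^1\varepsilon_e^2dt\ge w_e/2$. Since $m_v$ decreases in $t$, part (1) gives $Q_1\preceq3Q_t$. The vector $(B_1-B_t)\delta_v$ has $\ell_1$ norm at most $m_v$ and squared norm at most $d_v=\sum_{e\ni v}w_e^2$. By part (2),
$$|y_e(t)|\le\sqrt3\,|y_e(1)|+\sqrt{2t}\,(m_i+m_j)+2\sqrt{d_i}+2\sqrt{d_j}.$$
Let $s_e=|y_e(1)|^2+d_i+d_j+w_e$, so that $\sum w_es_e\le7K$. Then
$$z_e\le c\big(\min(1,s_e/t)+m_i+m_j\big).$$
By Jensen's inequality, $m_v^{3/2}\le\sum_{e\ni v}w_e\min(1,s_e/t)^{3/2}$. Now use $\int_0^1\min(1,s/t)^{3/2}dt\le3s$. $\square$

For a partition $\mathcal G$ of the columns into $k$ classes, let $U$ be its $n\times k$ indicator matrix and put $\Lambda_A=U^{\mathsf T}(I-A^{\mathsf T}A)U$. This is the Laplacian of a weighted graph on the classes.

**Lemma A.2.** *For every partition $\mathcal G$,*
$$\operatorname{per}A\ge e^{-n-6k}\det(I+\Lambda_A)^{-1/2}\prod_{g\in\mathcal G}|g|^{1/2}.$$

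*Proof.* A polynomial is *stable* if it does not vanish when all variables have positive imaginary part. We use three published facts.

- Products of nonzero linear forms with non-negative coefficients are stable. Extracting a coefficient in one variable, fixing a variable at a real value, and identifying variables each preserve stability or give zero (Wagner, 2011). A count with a stable generating polynomial is distributed as a sum of independent Bernoulli variables.
- If $p$ is stable and homogeneous of degree $m$ in $m$ variables, with non-negative coefficients, then its coefficient of $s_1\cdots s_m$ is at least $\frac{m!}{m^m}\inf_{s>0}p(s)/\prod s_j$ (Gurvits, 2008).
- If a sum of independent Bernoulli variables has integer mean, that mean is a mode (Darroch, 1964).

Let $X$ range over non-negative matrices with the same zeros as $A$. Let $Z_{\mathcal G}(X)$ be the sum of $\prod_iX_{i f(i)}$ over all maps $f$ from rows to columns that send exactly $|g|$ rows into each class $g$. Put
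$$F(X)=\prod_{a_e>0}(a_e/X_e)^{a_e},\qquad\Gamma(\mathcal G)=\inf_XZ_{\mathcal G}(X)F(X).$$

*Splitting a class.* Multiply each column $j\in g$ by a variable $s_j$. Then $F$ is divided by $\prod s_j$, and $Z_{\mathcal G}$ becomes a stable homogeneous polynomial of degree $|g|$. Its coefficient of $\prod s_j$ is $Z(X)$ for the partition in which $g$ is split into singletons. Apply Gurvits' bound to one class at a time. Since $m!/m^m\ge\sqrt m\,e^{-m}$,
$$\operatorname{per}A\ge\Gamma(\text{singletons})\ge e^{-n}\,\Gamma(\mathcal G)\prod_g|g|^{1/2}.\tag{5}$$

*Merging two classes.* Let $\mathcal G'$ merge $g$ with another class $h$. Put $\alpha_i=\sum_{j\in g}a_{ij}$ and $\beta_g=(\Lambda_A)_{gg}=\sum_i\alpha_i(1-\alpha_i)$. We claim that
$$\Gamma(\mathcal G)\ge\frac{\Gamma(\mathcal G')}{12e^2\sqrt{1+\beta_g}}.\tag{6}$$

Fix $X$, and draw a map counted by $Z_{\mathcal G'}(X)$ with probability proportional to its weight. Let $\nu$ count the rows sent into $g$. Let $\nu_1$ count the rows with $\alpha_i\le1/2$ sent into $g$, and $\nu_2$ the rows with $\alpha_i>1/2$ sent outside $g$. By the first fact, each of these is a Bernoulli sum. Since $\nu-\nu_1+\nu_2$ is constant, $\operatorname{Var}\nu\le4\mathbb E\nu_*$, where $\nu_*$ is whichever of $\nu_1,\nu_2$ has the larger mean.

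Multiplying all columns of $g$ by one constant leaves $Z_{\mathcal G}F$ unchanged. If $|g|$ is interior to the support of $\nu$, choose the constant so that $\mathbb E\nu=|g|$. Otherwise choose it so that $\Pr(\nu=|g|)\ge1/2$. Put $\lambda=1/(2+2\beta_g)$. By Darroch's theorem and Chebyshev's inequality,
$$\frac{Z_{\mathcal G}(X)}{Z_{\mathcal G'}(X)}=\Pr(\nu=|g|)\ge\frac1{6\sqrt{1+4\mathbb E\nu_*}}\ge\frac{e^{-\lambda\mathbb E\nu_*}}{12\sqrt{1+\beta_g}}\ge\frac{\mathbb E(1-\lambda)^{\nu_*}}{12\sqrt{1+\beta_g}}.$$
The last step holds because $\nu_*$ is a Bernoulli sum.

Now $Z_{\mathcal G'}(X)\,\mathbb E(1-\lambda)^{\nu_*}=Z_{\mathcal G'}(X')$, where $X'$ multiplies the cells counted by $\nu_*$ by $1-\lambda$. These cells have $A$-mass at most $2\beta_g$, so $F(X')\le e^2F(X)$. This proves (6).

*Choosing the pair.* Let $R_{gh}=(\delta_g-\delta_h)^{\mathsf T}(I+\Lambda_A)^{-1}(\delta_g-\delta_h)\le2$. Some pair $g\ne h$ has $(1+\beta_g)R_{gh}\le4$. This is clear if some $\beta_g\le1$. Otherwise, as in Foster's identity for effective resistances,
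$$\sum_{g<h}|(\Lambda_A)_{gh}|R_{gh}=\operatorname{tr}\Lambda_A(I+\Lambda_A)^{-1}\le k=\sum_{g<h}|(\Lambda_A)_{gh}|\Big(\frac1{\beta_g}+\frac1{\beta_h}\Big),$$
so some pair has $R_{gh}\le2/\min(\beta_g,\beta_h)$, which suffices.

Merge this pair. If $J$ is the $k\times(k-1)$ indicator matrix of the merge, the new Laplacian is $\Lambda_A'=J^{\mathsf T}\Lambda_AJ$. By $J^{\mathsf T}J\succeq I$ and Cramer's rule,
$$\det(I+\Lambda_A')\le\det J^{\mathsf T}(I+\Lambda_A)J=R_{gh}\det(I+\Lambda_A).$$
For the partition with one class, $\Gamma\ge1$ by the weighted AM–GM inequality in each row. As $24e^2<e^6$, induction with (6) gives $\Gamma(\mathcal G)\ge e^{-6k}\det(I+\Lambda_A)^{-1/2}$. Insert this in (5). $\square$

**Proof of Proposition 5.** Let $\bar B$ be the $n\times n$ matrix $(b_e)$ at $t=1$. Put $\bar Q=I-\bar B^{\mathsf T}\bar B$ and $C=W^{\mathsf T}W$. Then $\det\bar Q=\det Q_1$. The quadratic forms $\bar Q$ and $I-C$ arise from $Q_1$ and $L_w$ by minimizing over the row coordinates. So Lemma A.1 gives
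$$I-C\preceq2\bar Q,\qquad \|f\|_\infty^2\le16f^{\mathsf T}\bar Qf.\tag{7}$$
Write $\bar Q^{-1}-I\succeq0$ as the Gram matrix of vectors $v_1,\dots,v_n$. Then
$$\sum_{j,l}C_{jl}|v_j-v_l|^2=2\operatorname{tr}(I-C)(\bar Q^{-1}-I)\le4\operatorname{tr}(I-\bar Q)\le4K.$$

*Clustering.* We use the facility location radii of Mettu and Plaxton (2003) and Bădoiu et al. (2005). Let $r_j$ be the least $r$ with $r^2\,\#\{l:|v_l-v_j|\le r\}\ge1$, and put $\Xi=\sum_jr_j^2=\sum_{j,l}C_{jl}r_j^2$. The pairs with $|v_j-v_l|>r_j/2$ contribute at most $16K$. For each $j$ there are at most $4/r_j^2$ other pairs. Since $\|C\|_F^2\le K$, Cauchy–Schwarz bounds their total contribution by $2\sqrt{K\Xi}$. Hence $\Xi\le36K$.

Scan the columns in increasing order of $r_j$. Assign $j$ to an existing center within distance $4r_j$ of $v_j$ if there is one, and otherwise make $j$ a center. This defines a partition $\mathcal G$ in which the squared distances to the centers sum to at most $16\Xi$.

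The balls of radius $r_j$ about the centers $j$ are disjoint. Every $l$ in such a ball has $r_l\ge3r_j/4$, since otherwise the center of $l$ would be an earlier center within $r_j+4r_l\le4r_j$ of $v_j$. So each ball contributes at least $9/16$ to $\Xi$, and $k\le64K$.

*Comparing determinants.* Let $\Pi^\perp$ be the projection onto the orthogonal complement of the range of $U$. The number $\operatorname{tr}\Pi^\perp(\bar Q^{-1}-I)$ is the sum of squared distances of the $v_j$ to their class means, so it is at most $16\Xi$. Jacobi's complementary minor identity and $\det(I+Z)\le e^{\operatorname{tr}Z}$ give
$$\det(U^{\mathsf T}\bar QU)\le e^{cK}\det\bar Q\,\prod_g|g|.$$
By (7), the diagonal entries of $(U^{\mathsf T}\bar QU)^{-1}$ are at most $16$. With Hadamard's inequality,
$$\det(I+\Lambda_W)\le\det(I+2U^{\mathsf T}\bar QU)\le18^k\det(U^{\mathsf T}\bar QU).$$

Finally let $a'_e=(a_e-2w_e)_+$. Then $a_{ij}a_{il}\le4w_{ij}w_{il}+a'_{ij}a_{il}+a_{ij}a'_{il}$. So $\Lambda_A\preceq4\Lambda_W+\Lambda'$ for a Laplacian $\Lambda'$ with trace at most $2\sum a'_e\le6D(W\|A)$, by (1). Therefore
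$$\det(I+\Lambda_A)\le\det\big(6(I+\Lambda_W)+\Lambda'\big)\le6^ke^{D(W\|A)}\det(I+\Lambda_W).$$
Insert these three bounds in Lemma A.2. $\square$

**Proof of Proposition 6.** Fix a positive diagonal $\sigma$ of $W$. Below, $f$ ranges over the cells of $\sigma$, and $f_v$ is the one containing the row or column $v$.

*Step 1: random submatrices.* Generate $\omega$ from independent uniform times in $[0,1]$, visited in decreasing order. At time $t$, each $f$ is still unused, or *kept*, independently with probability $t$. Let $W^*$ be the SK limit of the kept submatrix. Then
$$\mathbb E_\omega\log\frac{W(\sigma)}{q_W(\sigma\mid\omega)}=\int_0^1\Theta(t)\,dt,\qquad\Theta(t)=\frac1t\,\mathbb E\sum_{f\text{ kept}}\log\frac{w_f}{w_f^*}.$$
The left side of the proposition is the average of this quantity over $\sigma\sim\pi$.

Since SK preserves cross ratios, the inner sum is the same for every positive diagonal of the kept submatrix. By the Birkhoff–von Neumann theorem it equals $\sum_ew_e^*\log(w_e/w_e^*)$. Let $\psi\in\mathbb R^V$ depend arbitrarily on the kept set, and put $Z_e=\chi_e^{\mathsf T}\psi$. Then $\sum_e w^*_eZ_e=\sum_{f\text{ kept}}Z_f$. Jensen's inequality in each row gives, with $\xi_f=1_{f\text{ kept}}/t$,
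$$\Theta(t)\le n\log t+\sum_i\mathbb E\Big[\log\sum_jw_{ij}\,\xi_{f_j}\exp(Z_{ij})-Z_{f_i}\ \Big|\ f_i\text{ kept}\Big].\tag{8}$$

*Step 2: the potential.* Let $T$ be the function $\min(1,9/x)$ applied to $Y_t(\sigma)$, with value $1$ at $x=0$. Then $0\preceq T\preceq I$ and $TY_tT\preceq9I$. Choose
$$\psi=\sum_f(\xi_f-1)\phi_f,\qquad\phi_f=B\chi_f+Q^{-1/2}BTy_f.$$
Thus $Z_e=\sum_f(\xi_f-1)\gamma_{ef}$, where for $e=(i,j)$ and $f=(k,l)$,
$$\gamma_{ef}=\chi_e^{\mathsf T}\phi_f=-b_{il}-b_{kj}+y_e^{\mathsf T}Ty_f.$$
By Lemma A.1, $|\gamma_{ef}|\le ct$. Also $\sum_f\gamma_{ef}^2\le3(tm_i+tm_j+9|y_e|^2)\le ctz_e$.

Let $\kappa=1/t-1$, which is both $\operatorname{Var}\xi_f$ and the value of $\xi_f-1$ when $f$ is kept. Define
$$\ell_e=\kappa(\gamma_{ef_i}+\gamma_{ef_j}),\qquad V_e=\kappa\sum_f\gamma_{ef}^2,\qquad\zeta_e=t^{-2}\sum_f|\gamma_{ef}|^3.$$
Then $|\ell_e|\le2z_e+z_{f_i}+z_{f_j}$ and $V_e,\zeta_e\le cz_e$. All errors will be bounded by multiples of
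$$\mathcal E=\sum_ew_ez_e^{3/2}+\sum_fz_f^{3/2}.$$
Since $W$ is doubly stochastic and $z_e\le67$, we have $\sum w_e(\ell_e^2+V_e^2)\le c\mathcal E$. Lemma A.1 gives $\sum_ew_e|y_e^{\mathsf T}Ty_f|^3\le16\sqrt t\,|y_f|^3$. Hence
$$\sum_ew_e\zeta_e\le c\sum_eb_e^3/t^2+c\sum_fu_f^{3/2}\le c\mathcal E.$$

*Step 3: expansion.* For $|\gamma|\le ct$, Taylor's formula gives $\log\mathbb E\exp((\xi_f-1)\gamma)\le\kappa\gamma^2/2+c|\gamma|^3/t^2$. By independence, for $e=(i,j)\notin\sigma$,
$$\mathbb E[\xi_{f_j}\exp Z_e\mid f_i\text{ kept}]\le\exp(\ell_e+V_e/2+c\zeta_e)\le1+\ell_e+V_e/2+c(\ell_e^2+V_e^2+\zeta_e).\tag{9}$$
The second inequality also holds for $e\in\sigma$, so the right side is positive for those cells too. In the same way, $\mathbb E[\exp Z_f\mid f\text{ kept}]\le1+cz_f$.

In row $i$ of (8), write $f=f_i$ and $\alpha=w_f/t$, and let $s$ be the sum of the terms outside $\sigma$. Factoring out $\max(1,\alpha)$ and using $\log x\le x-1$ gives
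$$\log(s+\alpha\exp Z_f)\le\log_+\alpha+s-1+\min(1,\alpha)\exp Z_f.$$
Here $\min(1,\alpha)\le\varepsilon_f+2\varepsilon_f^2$. Insert (9), adding the positive terms with $e\in\sigma$, to get
$$\Theta(t)\le n\log t+\sum_f\Big(\log_+\frac{w_f}t+\varepsilon_f-\kappa\gamma_{ff}\Big)+\sum_ew_e\Big(\ell_e+\frac{V_e}2\Big)+c\mathcal E.\tag{10}$$

*Step 4: completing the square.* Let $\widehat W$ be the symmetric $V\times V$ matrix built from $W$ as $B$ is built from $(b_e)$. Summing along rows and columns gives $\sum_ew_e\ell_e=\kappa\sum_f(\chi_f-\widehat W\chi_f)^{\mathsf T}\phi_f$. For $f=(k,l)$,
$$\chi_f^{\mathsf T}(\widehat W-B)\phi_f\ge-(m_k+m_l)\max_v|x_v^{\mathsf T}Ty_f|\ge-4tz_f^{3/2},$$
because $\chi_f^{\mathsf T}(\widehat W-B)B\chi_f\ge0$. Therefore
$$\sum_ew_e\ell_e-\kappa\sum_f\gamma_{ff}\le-\kappa\sum_f\chi_f^{\mathsf T}B\phi_f+c\mathcal E.$$
Since $w_e=b_e+w_e\varepsilon_e$ and $L_b\preceq Q$, we also have $\sum_ew_eV_e\le\kappa\sum_f\phi_f^{\mathsf T}Q\phi_f+c\mathcal E$.

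Now $Q^{1/2}\phi_f-y_f=-B(I-T)y_f$. So
$$\tfrac12\phi_f^{\mathsf T}Q\phi_f-\chi_f^{\mathsf T}B\phi_f=\tfrac12|B(I-T)y_f|^2-\tfrac12|y_f|^2\le-\tfrac12y_f^{\mathsf T}Ty_f.$$
As $\operatorname{tr}TY_t=\operatorname{tr}Y_t-\operatorname{tr}(Y_t-9I)_+$, inequality (10) becomes
$$\Theta(t)\le n\log t+\sum_f\Big(\log_+\frac{w_f}t+h_f\Big)+\frac{\operatorname{tr}(Y_t-9I)_+}{2t}+c\mathcal E,\tag{11}$$
where $h_e=\varepsilon_e-(1-t)u_e/2$.

*Step 5: the determinant.* From $L_b=Q-\operatorname{diag}(m)$,
$$\sum_eb_e|y_e|^2=\operatorname{tr}B^2-\sum_vm_v|x_v|^2=2t\sum_eb_e\varepsilon_e-\sum_ew_e\varepsilon_e\big(|y_e|^2+2x_i^{\mathsf T}x_j\big).$$
Use $t\sum w_eu_e\le4K$, the identity $w_e\varepsilon_e/t=\varepsilon_e^2+w_e\varepsilon_e^2/t$, and $|x_i^{\mathsf T}x_j|\le16t$. They give
$$\sum_ew_eh_e\le2K+\sum_ew_e\varepsilon_e-\tfrac12\sum_eb_eu_e\le2K+\sum_e\varepsilon_e^2\,x_i^{\mathsf T}x_j+c\sum_ew_ez_e^2.$$
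Since $db_e/dt=\varepsilon_e^2$ and $Q^{-1}=I+B+BQ^{-1}B$,
$$-\frac12\frac d{dt}\log\det Q_t=\sum_e\varepsilon_e^2\,(b_e+x_i^{\mathsf T}x_j).$$
As $Q_t\to I$ when $t\to0$, Lemma A.1(3) gives $\int_0^1\sum_ew_eh_e\,dt\le\Delta(W)+cK$.

Integrate (11) and average over $\pi$. We have $\int_0^1\log t\,dt=-1$ and $\int_0^1\log_+(w_e/t)\,dt=w_e\le2\rho_e$. Hölder's inequality gives $\int_0^1|h_e|\,dt\le\rho_e^{2/3}\le c\sqrt{\rho_e}$. So the remaining errors, including the cost of replacing $p_e^\pi$ by $w_e$, are at most
$$c\sum_ew_e\rho_e+c\sum_e|p_e^\pi-w_e|\sqrt{\rho_e}\le c\sum_ew_e\rho_e+c\sum_e\big(\sqrt{p_e^\pi}-\sqrt{w_e}\big)^2.$$
By (1), this is at most $cK+cD(P^\pi\|W)$. $\square$

**Proof of Lemma 7.** The first bound follows from $p_e^\pi\le2w_e+2(\sqrt{p_e^\pi}-\sqrt{w_e})^2$, inequality (1) and Lemma A.1.

For the second we use a Gaussian perturbation, as in PAC-Bayesian bounds (Audibert and Catoni, 2011). Draw $\sigma\sim\pi$. Let $\Pi$ be the projection onto the eigenvectors of $Y_t(\sigma)$ with eigenvalue above $9$, and let $r$ be its rank. Obtain $G$ by adding independent standard Gaussians to all entries of $\Pi$. Put $\lambda=t^{-1/2}$ and $\theta_e=\lambda\,y_e^{\mathsf T}Gy_e$.

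Let $\pi_G$ be the conditional law of $\sigma$ given $G$. The inequality $ps\le p\log(p/a)-p+a\exp s$ and the definition of $S$ give
$$\sum_ep_e^{\pi_G}\theta_e\le S+\mathrm{KL}(\pi_G\|\mu)+\tfrac14\sum_ea_e(\exp(4\theta_e)-1).\tag{12}$$
The left side has expectation $\lambda\,\mathbb E\operatorname{tr}\Pi Y_t=\lambda\,\mathbb E\operatorname{tr}(Y_t-9I)_++9\lambda\,\mathbb Er$. The mutual information between $\sigma$ and $G$ is at most $\mathbb E\|\Pi\|_F^2/2$. Hence
$$\mathbb E\,\mathrm{KL}(\pi_G\|\mu)\le\mathrm{KL}(\pi\|\mu)+\mathbb Er/2.$$

Given $\sigma$, the variable $\theta_e$ is Gaussian with mean $\alpha_e=\lambda|\Pi y_e|^2$ and standard deviation $\beta_e=\lambda|y_e|^2$. Both are at most $64\sqrt t\le1/8$, so
$$\tfrac14\,\mathbb E[\exp(4\theta_e)-1\mid\sigma]\le2\alpha_e+4\beta_e^2\le\tfrac12.$$
Use $a_e\le2w_e+(a_e-2w_e)_+$, inequality (1) and Lemma A.1. The last term of (12) then has expectation at most $8\lambda\,\mathbb Er+cK+cD(W\|A)$.

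Since $8\lambda+\frac12\le9\lambda$, the terms in $\mathbb Er$ can be dropped from both sides. Dividing by $\lambda$ completes the proof. $\square$
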